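# How Noncompliance Governs the Approximability of Contact Tracing and Isolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Contact tracers can ask only a limited number of people to isolate, and some of those asked will refuse. Li et al. (2021) model one round of this decision as MinExposed and give a $D$-approximation, where $D$ bounds the number of exposed neighbors of a second-degree contact. We ask how the best achievable ratio depends on compliance. Suppose that transmissions and compliance decisions are independent, and that everyone refuses with probability at least $1/K$, where $K\ge3$. We give a randomized polynomial-time algorithm with ratio $O(\alpha)$, where
$$\alpha=\frac{d}{\ln K}\Big(2+\ln\frac{K\ln K}{d^2}\Big),\qquad d=\min\{D,\sqrt{K\ln K}\}.$$
In particular, the ratio is $O(\sqrt{K/\log K})$ on every contact network. Under the Small-Set Expansion Hypothesis, $\alpha$ is optimal up to an absolute constant for all $D$ and $K$. The algorithm also respects separate budgets for disjoint demographic groups. With arbitrarily many groups, its optimality follows from the Unique Games Conjecture instead. Finally, a one-line change to the greedy rule of Li et al. gives a ratio below $2.74$ whenever compliance is at most $90\%$.

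## 1 Introduction

Contact tracing finds the people who have met an infected person and asks them to isolate. Isolation is costly, so a policymaker must decide whom to ask. Li et al. (2021) formulate this as MinExposed: choose at most $B$ contacts so as to minimize the expected number of infections one step further out. They prove that it is NP-hard and give two $D$-approximations, DepRound and DegGreedy.

Their model gives each person a probability of complying, but these probabilities do not appear in their guarantees, and their hardness proof sets them all to 1. Yet refusals should matter. The problem is hard because a heavily exposed person is protected only when nearly all of their sources isolate, which couples many decisions. If some sources will refuse anyway, such a person cannot be protected at all, and the coupling disappears. This suggests a natural question: *how much easier does MinExposed become when compliance is imperfect?*

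**Our contributions.** We assume independent transmissions and compliance decisions, with compliance probabilities at most $1-1/K$.

- Under the Small-Set Expansion Hypothesis (SSEH), we prove hardness of approximation within $\Omega(\alpha)$, with $\alpha$ as in the abstract (Section 4).
- We give a matching $O(\alpha)$-approximation by semidefinite programming, and a greedy $O(\min\{D,\sqrt K\})$-approximation. Neither exceeds the budget. In contrast, DepRound and DegGreedy have ratio $\Omega(\min\{D,K\})$, and isolating nobody already has ratio at most $K$ (Section 5).
- Both algorithms extend to budgets for disjoint demographic groups. For this version, with an unbounded number of groups, we prove the same lower bound under the Unique Games Conjecture (Section 6).
- We evaluate the greedy guarantee at realistic compliance rates, and show under SSEH that independence of the compliance decisions cannot be dropped (Section 7).

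Under SSEH, the best polynomial-time ratio therefore has the following order for large $K$.

| Degree bound | Best ratio |
|---|---|
| $D\le K^{1/2-\varepsilon}$, for fixed $\varepsilon>0$ | $D$ |
| $D=\sqrt K$ | $\sqrt K\,\log\log K/\log K$ |
| $D\ge\sqrt{K\ln K}$, or unbounded | $\sqrt{K/\log K}$ |

## 2 Related Work

The closest work is Li et al. (2021). With all probabilities equal to 1, MinExposed is Minimum $k$-Union. Chlamtáč, Dinitz and Makarychev (2017) approximate it within $O(n^{1/4+\varepsilon})$ for $n$ sets, and Gandhi and Kortsarz (2015) relate the case $D=2$ to small-set expansion. Our objective is submodular. Iyer, Jegelka and Bilmes (2013) obtain size-independent ratios for constrained submodular minimization, using linear surrogates, when the curvature is bounded away from 1. Here the curvature can equal 1 at any positive compliance rate. We know of no earlier bound that is independent of the network and sublinear in $K$.

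Our reduction from small-set expansion uses randomly permuted tuples of vertices, following Raghavendra and Steurer (2010) and Raghavendra, Steurer and Tulsiani (2012). Squared correlation of order $1/\log(1/s)$ for sets of measure $s$ is also the regime used by Ghoshal and Lee (2022) for biased constraint satisfaction. Our soundness proof uses an entropy argument in place of the invariance principle, in the spirit of information-theoretic proofs of de Finetti's theorem. The reduction in Section 6 follows the template of Khot, Kindler, Mossel and O'Donnell (2007).

Our rounding is a smooth relative of Gaussian threshold rounding, which Ghoshal and Louis (2023), for example, use for small-set vertex expansion. Rounding up large variables and constraining the residual problem is the knapsack-cover idea of Carr, Fleischer, Leung and Phillips (2000).

## 3 Preliminaries

Let $I$ be the infected set of a contact graph, and let $V_1$ and $V_2$ be the nodes at distance one and two from $I$. A node $u\in V_1$ becomes infected with probability $p_u$ and complies with a request to isolate with probability $c_u$. If it is infected and not isolated, it infects a neighbor $v\in V_2$ with probability $q_{uv}$. **All these events are independent.** Each $v\in V_2$ has at most $D$ neighbors in $V_1$. Put $a_{uv}=p_uq_{uv}$ on edges and $a_{uv}=0$ otherwise.

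**The MinExposed Problem:** find $Q\subseteq V_1$ with $|Q|\le B$ minimizing $F(Q)=\sum_{v\in V_2}F_v(Q)$, where
$$F_v(Q)=1-\prod_{u\in V_1}\big(1-a_{uv}(1-c_u1_Q(u))\big).$$
We write $Q^*$ for an optimal set and $\mathrm{OPT}=F(Q^*)$.

Fix $K\ge3$ with $c_u\le1-1/K$ for all $u$, and let $L=\ln K$. Define
$$\lambda_v=\sum_ua_{uv},\qquad \Lambda=\max\{1,\max_v\lambda_v\}\le D,\qquad \xi_v(Q)=\sum_ua_{uv}(1-c_u1_Q(u)).$$
We discard nodes with $\lambda_v=0$. The union bound and $1-e^{-\xi}\ge\xi/(1+\xi)$ give
$$\frac{\lambda_v}{K}\le\xi_v\le\lambda_v,\qquad \tfrac12\min\{1,\xi_v\}\le\frac{\xi_v}{1+\xi_v}\le F_v\le\min\{1,\xi_v\}.\tag{1}$$

For $0<x\le\sqrt{KL}$ let
$$\alpha(x)=\frac xL\Big(2+\ln\frac{KL}{x^2}\Big),$$
and let $\alpha(x)=2\sqrt{K/L}$ for larger $x$. Then $\alpha$ is nondecreasing and $\alpha(x)/x$ is nonincreasing. Also $\alpha(1)\ge1$, and $\alpha(x)\ge x/2$ for $x\le K^{1/4}$.

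For a regular graph on a vertex set $W$, let $\mu$ be the uniform measure and $A$ the random-walk operator. Norms and inner products of functions on $W$ are taken in $L^2(\mu)$.

**SSEH** (Raghavendra and Steurer, 2010). For each $\eta>0$ there is $\delta\in(0,\eta]$ such that it is NP-hard to distinguish the following cases.

- YES: some $J\subseteq W$ with $\mu(J)=\delta$ has $\langle1_J,A1_J\rangle\ge(1-\eta)\delta$.
- NO: every $J\subseteq W$ with $\mu(J)=\delta$ has $\langle1_J,A1_J\rangle\le\eta\delta$.

## 4 MinExposed is Hard to Approximate

Let $\kappa=e^{-10}$. We make no attempt to optimize constants.

**Theorem 1.** *Assume SSEH. Let $K\ge3$ and $D$ be integers with $\kappa\alpha(D)/400\ge1$. It is NP-hard to approximate MinExposed with degree bound $D$ within $\kappa\alpha(D)/400$, even when all transmission probabilities are 1 and all compliance probabilities are $1-1/K$.*

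For the remaining pairs $(D,K)$, the value $\alpha(D)$ is bounded by an absolute constant, so a lower bound of $\Omega(\alpha(D))$ is trivial.

### 4.1 From Random Pairs to Instances

Set
$$d=\lfloor\min\{D,\sqrt{KL}\}\rfloor,\quad \omega=2+\ln\frac{KL}{d^2},\quad j=\Big\lceil\frac{L}{\kappa\omega}\Big\rceil,\quad \rho=\frac1j,\quad s=\frac{\rho d}{K}.$$
We have $2\le\omega\le3L$, so $\kappa\omega/(2L)\le\rho\le\kappa\omega/L$. Hence $\rho d\ge\kappa\alpha(d)/2\ge\kappa\alpha(D)/4\ge1$, and $ds\le\kappa\omega e^{2-\omega}$. It follows that
$$\ln(1/s)\le L,\qquad \rho L\le\kappa\omega,\qquad ds\le e^{-8-\omega/2}.\tag{2}$$

Let $(X,Y)$ be a pair of finitely valued random variables, with the range of $X$ partitioned into *blocks*. In this section there is one block; Section 6 uses many. For a $[0,1]$-valued function $\varphi$, write $t=t_\varphi(Y)=\mathbb E[\varphi(X)\mid Y]$.

- The pair is *clustered* if there are a $\{0,1\}$-valued $\varphi$, with conditional mean at least $s$ on each block, and a set $Z$, such that $\Pr[Y\in Z]\le6d/K$ and $\mathbb E[\varphi(X)1_{Y\notin Z}]\le12s/d$.
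- The pair is *spread* if every $[0,1]$-valued $\varphi$ with conditional mean exactly $s$ on each block satisfies $\mathbb E[t\,1_{t>1/d}]\le s/2$.

We turn the pair into an instance. The set $V_1$ consists of copies of the values $x$ of $X$. Within a block, the number of copies is proportional to $\Pr[X=x]$. A single infected node is adjacent to all of $V_1$. A block with $n$ nodes has budget $\lfloor(1-s)n\rfloor$.

To define $V_2$, draw $Y$, then draw $d$ conditionally independent samples of $X$ given $Y$, and then draw a uniform copy of each sample. For every outcome, create a number of nodes proportional to its probability, each adjacent to the copies drawn. Transmission and compliance probabilities are as in Theorem 1. In both of our reductions, the outcome probabilities have a polynomially bounded common denominator, so the construction takes polynomial time.

**Lemma 2.** *A clustered pair gives $\mathrm{OPT}/|V_2|\le20d/K$, and a spread pair gives $\mathrm{OPT}/|V_2|\ge ds/4$. The ratio of these bounds is $\rho d/80\ge\kappa\alpha(D)/320$.*

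*Proof.* Given $Q$, let $\varphi(x)$ be the fraction of copies of $x$ outside $Q$. Then $Q$ is feasible exactly when $\varphi$ has mean at least $s$ on every block. A node of $V_2$ is infected exactly when it has a neighbor outside $Q$ or a neighbor who refuses. Therefore
$$\mathbb E[1-(1-t)^d]\le\frac{F(Q)}{|V_2|}\le\mathbb E[1-(1-t)^d]+\frac dK.\tag{3}$$
For a clustered pair, the right side is at most $6d/K+12s+d/K\le20d/K$.

For a spread pair, scale $\varphi$ down to mean $s$ on each block, which only decreases $t$. Now $\mathbb Et=s$, and $1-(1-t)^d\ge dt/2$ when $t\le1/d$. So the left side is at least $ds/4$. ∎

### 4.2 The Reduction

We first record what the NO case of SSEH provides.

**Lemma 3.** *In the NO case, suppose $\delta|W|\ge2$ and $C\ge1$. Every $J$ with $\mu(J)\le C\delta$ satisfies $\|A1_J\|^2\le17C^2\eta^{1/3}\delta$.*

*Proof.* For $C'\ge1$, a set of measure at most $C'\delta$ splits into at most $4C'$ parts of measure at most $\delta/2$. Any two such parts lie in a common set of measure $\delta$. Hence $\langle1_{J'},A1_J\rangle\le16C'^2\eta\delta$ whenever $\mu(J),\mu(J')\le C'\delta$.

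Take $J'=\{A1_J\ge\eta^{1/3}\}$. By Markov's inequality we may take $C'=C\eta^{-1/3}$. Then
$$\|A1_J\|^2\le\eta^{1/3}C\delta+\langle1_{J'},A1_J\rangle\le17C^2\eta^{1/3}\delta.\qquad∎$$

*Proof of Theorem 1.* Let $C=15Ld/s$ and $M=e^{10L+1}$. Choose $\eta\le s/d$ with $34M^2C^2\eta^{1/3}\le1$, and take a sufficiently large SSEH instance with parameters $\eta,\delta$. Put
$$m=\lceil2s/\delta\rceil,\qquad m'=m-\lceil m/d\rceil,\qquad N=2jm.$$
These are constants, with $m\ge2d$ and $2s\le m\delta\le3s\le1$.

Let $X$ be uniform on $W^m$. Permute its entries uniformly at random, and call the result $\tilde X_1,\dots,\tilde X_m$. Generate $Y\in W^N$ from left to right, tossing at each position a coin with heads probability $\rho$.

- On heads, if fewer than $m'$ entries of $\tilde X$ have been used, use the next entry and output a random neighbor of it.
- In all other cases, output a uniform vertex.

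Since the graph is regular, $Y$ is uniform on $W^N$. By Lemma 2, it suffices to show that the pair is clustered in the YES case and spread in the NO case.

**YES case.** Let $J$ be the non-expanding set. Let $\varphi$ indicate that $X$ has an entry in $J$, and let $Z$ consist of the $N$-tuples with an entry in $J$. Then
$$\mathbb E\varphi=1-(1-\delta)^m\ge m\delta/2\ge s,\qquad \Pr[Y\in Z]\le N\delta\le6d/K.$$
Suppose that $\tilde X_i\in J$ but $Y\notin Z$. Then $i>m'$, or there were fewer than $m$ heads, or the step from $\tilde X_i$ left $J$. At most $2m/d$ indices exceed $m'$. By Chebyshev's inequality, fewer than $m$ heads occur with probability at most $2/m$, independently of $\tilde X$. Summing over $i$,
$$\mathbb E[\varphi(X)1_{Y\notin Z}]\le m\delta\,(2/d+2/m+\eta)\le12s/d.$$

**NO case.** Fix $\varphi$ with mean $s$, and let $\mathcal E=\{y:t_\varphi(y)>1/d\}$. Markov's inequality gives $\mu^N(\mathcal E)\le ds$. From now on, run the same process with $X$ drawn from the density $\varphi/s$. Then $Y$ has density $t_\varphi/s$, so we must show that $\Pr[Y\in\mathcal E]\le1/2$.

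*Step 1: entropy of the entries.* Let $\psi(x)=x\ln x-x+1$, and let $\mathrm{Ent}(h)=\mathbb E_\mu\psi(h)$ for a density $h$ on $W$. We use three elementary bounds:
$$\psi(x)\ge(x-1)^2/3\ \text{ on }[0,2],\qquad \psi(x)\ge1/3\ \text{ for }x\ge2,\qquad \psi(x)\ge x(\ln x-1).$$
For $0\le i<m$, let $h_i$ be the density of $\tilde X_{i+1}$ given $\tilde X_1,\dots,\tilde X_i$. The density of $\tilde X$ is at most $1/s$, so the chain rule and (2) give
$$\sum_{i<m}\mathbb E\,\mathrm{Ent}(h_i)\le L.\tag{4}$$
By exchangeability, $h_i$ is also the density of $\tilde X_m$ given the first $i$ entries. Thus $(h_i)$ is a martingale and $\mathrm{Ent}(h_i)$ is a nonnegative submartingale. In particular, the terms of (4) are nondecreasing, so
$$\mathbb E\,\mathrm{Ent}(h_{m'})\le\frac{L}{m-m'}\le\frac{Ld\delta}{2s}=\frac{C\delta}{30}.$$

*Step 2: removing exceptional entries.* For $i<m'$, call entry $i+1$ *exceptional* if $\mathrm{Ent}(h_i)>C\delta/3$ or $h_i(\tilde X_{i+1})>M$. By Doob's maximal inequality, the first condition ever holds with probability at most $1/10$. By (4), the second ever holds with probability at most $L/(\ln M-1)=1/10$.

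Define $Y'$ like $Y$, except that using an exceptional entry outputs a fresh uniform vertex. Then $\Pr[Y\ne Y']\le1/5$.

*Step 3: one position of $Y'$.* Condition on all coins, used entries and outputs before some position, and suppose that $i$ entries have been used. If $i=m'$ or $\mathrm{Ent}(h_i)>C\delta/3$, the next output is uniform. Otherwise its density is
$$1+\rho\,(Ag-\mathbb E_\mu g),\qquad\text{where } g=h_i1_{h_i\le M}-1.$$
Let $J=\{2<h_i\le M\}$, so that $\mu(J)\le3\,\mathrm{Ent}(h_i)\le C\delta$. On $J$ we have $0\le g\le M$, and off $J$ we have $g^2\le3\psi(h_i)$. Since $A$ is a contraction, Lemma 3 gives
$$\|Ag\|^2\le6\,\mathrm{Ent}(h_i)+2M^2\|A1_J\|^2\le6\,\mathrm{Ent}(h_i)+\delta.$$
Relative entropy is at most $\chi^2$-divergence. So the next output has relative entropy at most $\rho^2(6\,\mathrm{Ent}(h_i)+\delta)$ with respect to $\mu$.

*Step 4: summing over positions.* For $i<m'$, consider the number of positions reached with exactly $i$ entries used. It depends only on the coins, and its mean is at most $1/\rho$. The chain rule, convexity of relative entropy and (4) give
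$$\mathrm{KL}(Y'\,\|\,\mu^N)\le\rho(6L+m\delta)\le6\kappa\omega+1.$$
Data processing gives $\Pr[Y'\in\mathcal E]\ln(1/\mu^N(\mathcal E))\le\mathrm{KL}(Y'\|\mu^N)+\ln2$ for nonempty $\mathcal E$. By (2),
$$\Pr[Y\in\mathcal E]\le\frac15+\frac{6\kappa\omega+1+\ln2}{8+\omega/2}<\frac12.\qquad∎$$

## 5 Approximation Algorithms for MinExposed

Every feasible set, including the empty set, is a $K$-approximation. To see this, note that $G_v(x)=1-\prod_u(1-xa_{uv})$ is concave on $[0,1]$ and vanishes at 0. Hence $F_v(Q)\le G_v(1)\le KG_v(1/K)\le KF_v(Q^*)$. For $D\ge K$, the earlier algorithms improve on this by at most a constant factor.

**Proposition 4.** *For $D\ge2$, DegGreedy and DepRound both have worst-case ratio at least $\min\{D,K\}/6$.*

*Proof.* Let $V_1=U_1\sqcup U_2$ with $|U_1|=|U_2|=B=D$, and let $p_u=1$ and $c_u=c=1-1/K$. One node of $V_2$ is adjacent to all of $U_1$, with transmission probability $q_1$. Each node of $U_2$ has its own neighbor in $V_2$, with transmission probability $q_2$.

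DegGreedy picks the nodes with the largest $c_up_u\sum_vq_{uv}$. For $(q_1,q_2)=(1,1/2)$ it picks $U_1$. But $F(U_1)\ge D/2$, whereas $F(U_2)\le1+D/(2K)$.

DepRound rounds a minimizer of $\sum_v\max_ua_{uv}(1-c_ux_u)$ over $x\in[0,1]^{V_1}$ with $\sum_ux_u\le B$. For $(q_1,q_2)=(1/D,2/D^2)$, this objective falls below its value at $x=0$ by
$$\frac cD\min_{U_1}x_u+\frac{2c}{D^2}\sum_{U_2}x_u\le\frac c{D^2}\Big(\sum_{U_1}x_u+2\sum_{U_2}x_u\Big).$$
So its unique minimizer is $1_{U_2}$. But $F(U_2)\ge1/2$, whereas $F(U_1)\le1/K+2/D$. ∎

We now present TiltRound, which matches Theorem 1, and then the simpler SatGreedy.

### 5.1 TiltRound

If $\Lambda\le K^{1/4}$, TiltRound just runs SatGreedy. By Theorem 8, whose proof is independent of this subsection, the ratio is then at most $1+\Lambda\le4\alpha(\Lambda)$. So assume $\Lambda>K^{1/4}$, which implies $K\le|V_1|^4$.

We work with the set $S=V_1\setminus Q$, which must have at least $k=\max\{0,|V_1|-B\}$ nodes. Let $S^*=V_1\setminus Q^*$ and $b_{uv}=c_ua_{uv}$. Define
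$$f(x)=\sum_v\min\Big\{1,\sum_ub_{uv}x_u\Big\},\qquad \beta=\sum_v\min\{1,\lambda_v/K\}.$$
We identify sets with their indicator vectors. On nonnegative vectors, $f$ is monotone, concave and subadditive. Since $\xi_v(Q)=\xi_v(V_1)+\sum_{u\in S}b_{uv}$, inequality (1) gives
$$F(Q)\le2\,\mathrm{OPT}+f(S),\qquad \beta\le2\,\mathrm{OPT},\qquad f(S^*)\le\min\{2\,\mathrm{OPT},K\beta\}.\tag{5}$$
We try each guess $T\in\{\beta,2\beta,4\beta,\dots\}$ up to $2K\beta$, and return the output with the smallest $F$. The analysis concerns the least guess with $T\ge f(S^*)$. It satisfies $\beta\le T\le4\,\mathrm{OPT}$.

We use two convex sets. The first is
$$P=\Big\{r\in[0,1]^{V_1}:\ \exists z\ge0,\ \sum_v\Big(z_v+\sum_ub_{uv}(r_u-z_v)_+\Big)\le T\Big\}.$$
The second describes the residual problem after a set $H$ has been placed in $S$. Let $U=V_1\setminus H$ and $k'=\max\{0,k-|H|\}$. Take vectors $\mathbf y_u$ for $u\in U$ and $\mathbf z_v$ for $v\in V_2$, and write
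$$y_u=\|\mathbf y_u\|^2,\qquad z_v=\|\mathbf z_v\|^2,\qquad e_v=\sum_{u\in U}b_{uv}\big(y_u-\langle\mathbf y_u,\mathbf z_v\rangle\big).$$
The semidefinite constraints are
$$y_u\le1,\qquad\langle\mathbf y_u,\mathbf y_{u'}\rangle\ge0,\qquad\langle\mathbf y_u,\mathbf z_v\rangle\le y_u,\qquad\sum_v(z_v+e_v)\le T,\tag{6}$$
$$\sum_{u\in U}y_u=k',\qquad\Big\|\sum_{u\in U}\mathbf y_u\Big\|^2\le k'^2.\tag{7}$$
Let $\mathcal C(H)$ be the closed convex set of all $r\in\mathbb R^{V_1}$ for which some solution of (6) and (7) has $y_u\le r_u$ on $U$. As usual, we treat convex programs as solved exactly; exponentially small errors affect only the constants.

**Algorithm 1: TiltRound** (for one guess $T$, with $\theta=K^{-1/4}$ and $\sigma^2=L/8$)

1. Set $r=0$.
2. Let $H=\{u:r_u>\theta\}$, and let $r'$ be the Euclidean projection of $r$ onto $\mathcal C(H)$. If $\|r-r'\|>\theta$, replace $r$ by the projection of $r'$ onto $P$ and repeat this step. Abandon the guess if $\mathcal C(H)$ is empty or more than $|V_1|/\theta^2$ replacements occur.
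3. Take vectors witnessing $r'\in\mathcal C(H)$ and a standard Gaussian vector $\mathbf g$. Put $\hat y_u=y_u\exp(\sigma g_u-\sigma^2/2)$, where $g_u=\langle\mathbf g,\mathbf y_u\rangle/\|\mathbf y_u\|$. If $y_u=0$, put $\hat y_u=0$.
4. Put $x_u=\min\{1,4\hat y_u\}$ on $U$. If $\sum_ux_u<k'$, declare a *failure* and put $x_u=y_u$ instead.
5. Apply dependent rounding to $x$ to obtain $S'\subseteq U$. Output $Q=V_1\setminus(H\cup S')$.

Dependent rounding (Srinivasan, 2001) gives $\Pr[u\in S']=x_u$ and always gives $|S'|\ge\lfloor\sum_ux_u\rfloor$. So the output always respects the budget.

**Theorem 5.** *TiltRound runs in polynomial time and returns a feasible $Q$ with*
$$\mathbb E F(Q)\le O(\alpha(\Lambda))\cdot\mathrm{OPT}.$$
*Here $\alpha(\Lambda)\le\alpha(D)\le2\sqrt{K/\ln K}$.*

The proof uses two lemmas. The first shows that Step 2 makes every residual variable small at little cost. The second shows that failure is then rare.

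**Lemma 6.** *If $T\ge f(S^*)$, the guess is not abandoned. At Step 3 we have $f(H)\le2T/\theta$, and $y_u\le2\theta$ for all $u\in U$.*

*Proof.* We have $1_{S^*}\in P$, by letting $z_v$ indicate that $\sum_{u\in S^*}b_{uv}\ge1$.

We also have $1_{S^*}\in\mathcal C(H)$ for every $H$. Indeed, choose $S_0\subseteq S^*\setminus H$ of size $k'$. Use one-dimensional vectors, with $\mathbf y_u$ indicating $u\in S_0$ and $\mathbf z_v$ indicating $\sum_{u\in S_0}b_{uv}\ge1$. The sum in (6) is then $f(S_0)\le T$.

Projecting onto a convex set that contains $1_{S^*}$ decreases the squared distance to $1_{S^*}$ by at least the squared length of the move. Each replacement therefore decreases $\|r-1_{S^*}\|^2$ by more than $\theta^2$. Its initial value is at most $|V_1|$, so the guess is not abandoned. At the end, $y_u\le r'_u\le r_u+\theta\le2\theta$ on $U$.

Finally, let $z$ witness $r\in P$. For each $v$, either $z_v\ge\theta/2$, or $r_u-z_v\ge\theta/2$ for all $u\in H$. In both cases, the term of $v$ in the definition of $P$ is at least $(\theta/2)\min\{1,\sum_{u\in H}b_{uv}\}$. Sum over $v$. ∎

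**Lemma 7.** *A failure has probability at most $16K^{-1/8}\le128/L$.*

*Proof.* Assume $k'\ge1$, and ignore nodes with $y_u=0$. Let $\gamma_{uu'}=\langle\mathbf y_u,\mathbf y_{u'}\rangle/\sqrt{y_uy_{u'}}\in[0,1]$. We have $\mathbb E\sum_u\hat y_u=k'$. By convexity, $e^{\sigma^2\gamma}-1\le\gamma e^{\sigma^2}$ on $[0,1]$. Using $y_u\le2\theta$ and (7),
$$\mathrm{Var}\sum_u\hat y_u=\sum_{u,u'}y_uy_{u'}(e^{\sigma^2\gamma_{uu'}}-1)\le2\theta e^{\sigma^2}\sum_{u,u'}\langle\mathbf y_u,\mathbf y_{u'}\rangle\le2K^{-1/8}k'^2.$$
Also $\mathbb E\sum_u\hat y_u^2=e^{\sigma^2}\sum_uy_u^2\le2K^{-1/8}k'$.

By the inequalities of Chebyshev and Markov, except with probability $16K^{-1/8}$ we have both $\sum_u\hat y_u\ge k'/2$ and $\sum_u\hat y_u^2\le k'/4$. Since $\min\{1,4a\}\ge4a-4a^2$, there is then no failure. ∎

*Proof of Theorem 5.* There are $O(\log K)$ guesses, and each solves $O(|V_1|\sqrt K)$ convex programs. This is polynomial because $K\le|V_1|^4$.

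Write $\alpha=\alpha(\Lambda)$. We claim that for each $v$,
$$\mathbb E\min\Big\{1,\sum_{u\in U}b_{uv}x_u\Big\}\le\alpha\min\{1,\lambda_v/K\}+10e_v+320\,\alpha z_v.\tag{8}$$
If $\lambda_v>\sqrt{KL}$, then $\alpha=2\sqrt{K/L}$ and the first term on the right exceeds 1. So assume $\lambda_v\le\sqrt{KL}\le K$. We will use
$$x_u\le4\hat y_u+y_u1_{\text{failure}}.\tag{9}$$

Call $u$ *tight* if $y_u>0$ and $\langle\mathbf y_u,\mathbf z_v\rangle\ge y_u/2$. Every term of $e_v$ is nonnegative, so the other nodes satisfy $\sum b_{uv}y_u\le2e_v$. By (9), they contribute at most $10e_v$ in expectation. If no node is tight, (8) follows.

Otherwise $z_v>0$. Let $g_v=\langle\mathbf g,\mathbf z_v\rangle/\|\mathbf z_v\|$, and let $\gamma_u$ be the correlation between $g_u$ and $g_v$. A tight node has $\gamma_u\ge\frac12\sqrt{y_u/z_v}$, so
$$y_u\le4z_v\gamma_u^2\le4z_v.$$
Let $\Phi$ be the standard normal distribution function. For $a,\tau\ge0$ we have $a^2\Phi(\tau-a)\le\tau^2+1$. This is clear for $a\le\tau$. For $a>\tau$, it follows from $a^2\le2\tau^2+2(a-\tau)^2$ and $\Phi(\tau-a)\le\frac12e^{-(a-\tau)^2/2}$.

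Reweighting by $\exp(\sigma g_u-\sigma^2/2)$ shifts the mean of $g_v$ to $\sigma\gamma_u$. Hence, for tight $u$,
$$\mathbb E[\hat y_u1_{g_v\le\tau}]=y_u\Phi(\tau-\sigma\gamma_u)\le\frac{4z_v}{\sigma^2}(\tau^2+1).$$
Choose $\tau^2=2\ln(KL/\lambda_v^2)$. By (9) and Lemma 7, the expected contribution of the tight nodes on the event $g_v\le\tau$ is at most
$$\frac{\lambda_vz_v}{L}\big(128(\tau^2+1)+512\big)\le320\,\alpha(\lambda_v)z_v\le320\,\alpha z_v.$$
On the event $g_v>\tau$, we bound the minimum by 1. This event has probability at most
$$e^{-\tau^2/2}=\frac{\lambda_v}{L}\cdot\frac{\lambda_v}{K}\le\alpha\,\frac{\lambda_v}{K}.$$
This proves (8).

Summing (8) gives $\mathbb Ef(x)\le321\alpha T$. Concavity gives $\mathbb Ef(S')\le\mathbb Ef(x)$, and Lemma 6 gives $f(H)\le2K^{1/4}T\le4\alpha T$. By (5) and subadditivity,
$$\mathbb EF(Q)\le2\,\mathrm{OPT}+325\,\alpha T=O(\alpha)\cdot\mathrm{OPT}.\qquad∎$$

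### 5.2 SatGreedy

DegGreedy gives full credit for reducing the exposure of a node that is likely to be infected regardless. SatGreedy discounts such saturated nodes.

**Algorithm 2: SatGreedy**

1. For each $u\in V_1$, set $\displaystyle w_u=c_up_u\sum_{v\in V_2:\,uv\text{ an edge}}\frac{q_{uv}}{(1+\lambda_v)(1+\lambda_v/K)}$.
2. Let $Q$ consist of the $B$ nodes of largest weight.

**Theorem 8.** *SatGreedy has approximation ratio at most $1+\min\big\{\Lambda,\ \tfrac12(\sqrt K+1/\sqrt K)\big\}$.*

*Proof.* Fix $v$, and write $\lambda=\lambda_v$ and $b=\lambda/K$. The chord of the concave function $\xi/(1+\xi)$ over $[b,\lambda]$ is
$$\chi_v(\xi)=\frac{\xi+b\lambda}{(1+b)(1+\lambda)}.$$
By (1), $\chi_v(\xi_v(Q))\le F_v(Q)$ for every $Q$. The ratio $\min\{1,\xi\}/\chi_v(\xi)$ is largest at $\xi=1$, so (1) also gives
$$F_v(Q)\le\Big(1+\frac{b+\lambda}{1+b\lambda}\Big)\chi_v(\xi_v(Q)).$$
The fraction is at most $\max\{1,\lambda\}$. It is also at most $(b+\lambda)/(2\sqrt{b\lambda})=\frac12(\sqrt K+1/\sqrt K)$.

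Finally, $\sum_v\chi_v(\xi_v(Q))$ equals a constant minus $\sum_{u\in Q}w_u$. So SatGreedy minimizes it over feasible sets, and its minimum is at most $\mathrm{OPT}$. ∎

## 6 Extension to Fairness Constraints

Li et al. (2021) also limit how many people may be asked to isolate in each demographic group. We consider disjoint groups $\mathcal R_\ell$ that partition $V_1$, with constraints $|Q\cap\mathcal R_\ell|\le B_\ell$. We call this problem Fair MinExposed.

### 6.1 Algorithms

**Theorem 9.** *The guarantees of Theorems 5 and 8 hold for Fair MinExposed, for any number of groups, and no budget is ever exceeded.*

*Proof.* In SatGreedy, take the $B_\ell$ heaviest nodes of each group. This still minimizes the linear surrogate.

In TiltRound, impose (7) separately on each $U\cap\mathcal R_\ell$, with $k'_\ell=\max\{0,|\mathcal R_\ell|-B_\ell-|H\cap\mathcal R_\ell|\}$. Perform Steps 4 and 5 separately in each group. Lemma 6 holds when $S_0$ is chosen with $k'_\ell$ nodes in each group. Lemma 7 holds for each group. In (9), "failure" now means failure of the group containing $u$. That term was bounded using only linearity of expectation, so the rest of the proof is unchanged. ∎

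### 6.2 Hardness

The Unique Games Conjecture (Khot, 2002) concerns bipartite graphs on sides $W$ and $W'$, with a permutation $\pi$ of $[R]$ on each edge. A labeling satisfies an edge $(w,u)$ if $\pi$ maps the label of $w$ to the label of $u$. The conjecture says that for each $\eta>0$ there is an $R$ for which it is NP-hard to tell whether the best labeling satisfies at least a $1-\eta$ fraction or at most an $\eta$ fraction of the edges. We may assume that all nodes of $W$ have the same degree (Khot and Regev, 2008).

A proof of the conjecture has been announced by OpenAI (2026). Granting that proof, the next theorem is unconditional.

**Theorem 10.** *For Fair MinExposed with an unbounded number of groups, Theorem 1 holds with the Unique Games Conjecture in place of SSEH.*

We use Fourier expansions under the $s$-biased measure on $\{0,1\}^R$. Write
$$\mathrm{Stab}_\rho(g)=\sum_J\rho^{|J|}\hat g(J)^2,\qquad \mathrm{Inf}_i^{\le k}(g)=\sum_{J\ni i,\ |J|\le k}\hat g(J)^2.$$
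Theorem 4.4 of Mossel, O'Donnell and Oleszkiewicz (2010) gives the following. For every $\varepsilon>0$ there are $k$ and $\tau>0$, independent of $R$, such that any $[0,1]$-valued $g$ with mean $s$ and all $\mathrm{Inf}_i^{\le k}(g)\le\tau$ satisfies $\mathrm{Stab}_\rho(g)\le\Gamma_\rho(s)+\varepsilon$. Here $\Gamma_\rho(s)$ is the noise stability of a Gaussian halfspace of measure $s$. Gaussian hypercontractivity gives $\Gamma_\rho(s)\le s^{2/(1+\rho)}\le s^{2-2\rho}$.

*Proof.* Keep the parameters of Section 4.1. Take $\varepsilon=s^2/2$, the corresponding $k$ and $\tau$, and $\eta\le\min\{1/d,\ s^2\tau^2/(8k)\}$. Define a pair $(X,Y)$ as follows.

1. Draw a uniform $w\in W$ and a $(d/K)$-biased $y\in\{0,1\}^R$. Set $Y=(w,y)$.
2. Obtain $x'$ from $y$ by keeping each 1 independently with probability $\rho$. Thus $x'$ is $s$-biased.
3. Draw a uniform edge $(w,u)$ at $w$, with permutation $\pi$. Set $X=(u,x)$, where $x_{\pi(i)}=x'_i$.

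There is one block, and hence one demographic group, for each non-isolated $u\in W'$.

Suppose that a labeling satisfies a $1-\eta$ fraction of the edges. Let $\varphi(u,x)$ be the bit of $x$ at the label of $u$. Let $Z$ consist of the pairs $(w,y)$ such that $y$ has a 1 at the label of $w$. Then $\varphi$ has mean $s$ on each block, $\Pr[Y\in Z]=d/K$, and $\mathbb E[\varphi(X)1_{Y\notin Z}]\le\eta s$. So the pair is clustered.

Now suppose that no labeling satisfies more than an $\eta$ fraction. Let $\varphi$ have mean $s$ on each block. Put $g_w(x')=\mathbb E[\varphi(X)\mid w,x']$, which also has mean $s$. Call $w$ *influential* if $\mathrm{Inf}_i^{\le k}(g_w)>\tau$ for some $i$, and give $w$ such a label $i$.

By convexity of influences, at least a $\tau/2$ fraction of the edges at an influential $w$ have $\mathrm{Inf}^{\le k}_{\pi(i)}(\varphi(u,\cdot))\ge\tau/2$. Each $u$ has at most $2k/\tau$ coordinates with this much influence. Label $u$ with a random one, if any exists. In expectation, this satisfies at least a $\Pr[w\text{ influential}]\cdot\tau^2/(4k)$ fraction of the edges. Hence $\Pr[w\text{ influential}]\le s^2/2$.

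The squared correlation between $x'_i$ and $y_i$ is $\rho'=\rho(1-d/K)/(1-s)\le\rho$. Therefore
$$\mathbb Et^2=\mathbb E_w\mathrm{Stab}_{\rho'}(g_w)\le s^{2-2\rho}+s^2\le2s^{2-2\rho}.$$
By (2),
$$\mathbb E[t1_{t>1/d}]\le d\,\mathbb Et^2\le2s\,e^{-8-\omega/2+2\kappa\omega}\le s/2.$$
So the pair is spread, and Lemma 2 completes the proof. ∎

## 7 Practical Implementation

TiltRound has large constants, so SatGreedy is the algorithm suited to practice. It makes two passes over the edges between $V_1$ and $V_2$, followed by a selection. Beyond the data used by DegGreedy, a contact needs only $K$ and the number $\lambda_v$ from each neighbor in $V_2$.

In the manual-tracing simulations of Li et al. (2021), compliance never exceeds $0.9$, and the values of $D$ reported for their samples range from about 7 to 73. With $K=10$, Theorem 8 gives a ratio below $2.74$ on every network. This is a worst-case guarantee. We have not run simulations, and Li et al. report that DegGreedy performs well on their instances.

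The $D$-approximation of Li et al. needs no independence assumption. Some such assumption is necessary for our bounds.

**Corollary 11.** *Assume SSEH. Suppose that everyone asked complies together with probability $1-1/K$ and otherwise refuses together. For large integers $K$, this variant of MinExposed is NP-hard to approximate within $\Omega(K/\log K)$.*

*Proof.* Run the reduction of Section 4 with $K^2$ in place of $K$ and with $D=K$, so that $d=K$. Refusals enter only through the last term of (3), which is now $d/K^2=1/K$. This is exactly the probability of a joint refusal, so (3) still holds. For these parameters, $\alpha(D)\ge K/\ln K$. ∎

## 8 Conclusions

Independent refusals with probability at least $1/K$ make MinExposed approximable within $O(\sqrt{K/\log K})$ on every network. Under SSEH, we determined the best ratio up to an absolute constant for every degree bound and every $K$. With arbitrarily many disjoint group budgets, the Unique Games Conjecture suffices for the same conclusion. Two questions remain open: whether the single-budget lower bound can be proved without SSEH, and what the exact threshold is at realistic compliance rates, where constants matter.
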